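\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Enc}{Enc}

\begin{document}

\title{Deterring Selfish 802.11 Stations under Measurement Errors: An Honest-Majority Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed defenses against selfish 802.11 stations, such as the GAS algorithm of Banchs et al., punish on the basis of measured throughputs, and their analysis takes the measurements to be exact. In this paper we determine how far an honest WLAN is pushed from its optimal configuration when each station's measurements carry a worst-case error of size $\epsilon$. We consider $n$ saturated stations, each controlling a real-valued transmission probability, and deterministic algorithms under which no coalition of at most $k$ stations gains long-run throughput when measurements are exact. We show that, as $\epsilon\to0$, the smallest achievable displacement is of order $\epsilon$ if $1\le k<n/2$, and of order $\sqrt{\epsilon}$ if $n/2\le k<n$. Algorithms that ignore station identities, GAS among them, cannot improve on $\sqrt\epsilon$ even for $k=1$. The linear order is attained by a memoryless algorithm that needs no control messages, is globally exponentially stable, and limits a coalition's gain under errors to $O(\epsilon)$. Its constants are large and depend on $n$.
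\end{abstract}

\section{Introduction}

A station in an 802.11 WLAN can increase its throughput by shrinking its contention window. The GAS algorithm \cite{gas} removes the incentive to do so: each station overhears the throughput of the others, and contends harder when it falls behind. Its authors prove that the optimal configuration is globally stable and that a lone deviator gains nothing in the long run.

Both proofs assume that all stations see the same, exact throughputs. In practice two stations overhear slightly different sets of frames. One of the simulations in \cite{gas} shows that a station hit by a burst of errors takes its honest neighbors for selfish ones, and that the WLAN recovers once the burst is over. We ask what happens if the errors are small but never stop. \emph{How much must a persistent disagreement cost, if selfish behavior is to remain unprofitable?}

The difficulty comes from the optimality of the target. Total throughput is stationary there, so if all stations raise their transmission probability by $\delta$, each loses only about $\delta^2$. Answering an imagined theft of size $\epsilon$ in this way takes $\delta\approx\sqrt\epsilon$. Moving throughput from the culprit to the others takes only $\delta\approx\epsilon$, but the stations must then agree on the culprit. They have to do so through the contention parameters alone, with selfish stations taking part. We determine exactly when this is possible.

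The following contributions hold for deterministic algorithms in the saturated model of \cite{gas}, with selfish stations that manipulate their contention windows and errors that are bounded but otherwise arbitrary.
\begin{itemize}
\item We prove that if two possible coalitions together contain all stations, every algorithm that deters them can be displaced by $\Omega(\sqrt\epsilon)$, whatever its memory. The same bound holds for any anonymous algorithm that deters a single station, and such an algorithm can be made to lose $\Omega(\epsilon)$ total throughput. This applies to GAS.
\item For the case in which no two coalitions contain all stations, we design a memoryless algorithm with displacement $O(\epsilon)$, throughput loss $O(\epsilon^2)$ and coalition gain $O(\epsilon)$. The orders of the displacement and the gain are optimal.
\item We show that the square-root bound is tight, by proving that a variant of GAS attains it and deters every proper coalition.
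\item We show that a memoryless algorithm that deters all pairs cannot be both continuously differentiable and exponentially stable.
\end{itemize}

Section~\ref{sec-model} gives the model and reviews related work. Section~\ref{sec-limits} states the limits that apply to all algorithms. Our algorithm is described in Section~\ref{sec-algorithm} and analyzed in Section~\ref{sec-analysis}, and Section~\ref{sec-conclusions} concludes. The proofs are in the Appendix.

\section{Selfishness under Measurement Errors}\label{sec-model}

In this section we recall the throughput model, add measurement errors to the repeated game, and discuss earlier work. Throughout, $\|\cdot\|$ is the maximum norm and $[v]_p^q$ is the number $v$ clipped to $[p,q]$.

\subsection{Throughput model}

The set $N=\{1,\dots,n\}$ consists of $n\ge2$ saturated stations in range of each other. Station $i$ transmits in a slot with probability $\tau_i\in[0,1]$, which corresponds to the contention window $2/\tau_i-1$. Let $x_i=\tau_i/(1-\tau_i)$, and let $\sigma\in(0,1]$ be the duration of an empty slot divided by that of a transmission. As a fraction of the channel capacity, the throughput of station $i$ is \cite{gas}
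\begin{equation}\label{eq-r}
r_i(\bt)=\frac{\tau_i\prod_{j\ne i}(1-\tau_j)}{1-(1-\sigma)\prod_j(1-\tau_j)}
=\frac{x_i}{\prod_j(1+x_j)-1+\sigma}.
\end{equation}
The map $r=(r_1,\dots,r_n)$ is smooth on $[0,1]^n$. We write $R_S=\sum_{j\in S}r_j$ and $R=R_N\le1$.

When all $x_j$ equal $x$, we have $1/r_i=\sigma/x+\sum_{j\ge1}\binom nj x^{j-1}$. This has a positive second derivative and diverges at $0$ and $\infty$. The common throughput therefore has a unique, nondegenerate maximum $r^*$, attained at a probability $\tau^*$ with odds $x^*$. The \emph{target configuration} is $\bt^*=\tau^*\one$, and the \emph{throughput loss} is $D=nr^*-R$. By symmetry $\nabla R(\bt^*)=0$. Hence there are $c_0,C_0>0$ such that
\begin{equation}\label{eq-D}
|D(\bt)|\le C_0\|\bt-\bt^*\|^2,\quad D(p\one)\ge nc_0(p-\tau^*)^2
\end{equation}
for all $\bt\in[0,1]^n$ and $p\in[0,1]$.

\subsection{Game theoretic model}

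Time is divided into stages $t=0,1,\dots$. After stage $t$, station $i$ obtains a measurement $y^i(t)\in[0,1]^n$ of the vector $r(\bt(t))$. An \emph{algorithm} is a deterministic rule that gives $\tau_i(t+1)$ as a function of $i$, $t$ and the past probabilities and measurements of station $i$. No continuity is assumed.

An algorithm is \emph{memoryless} if $\tau_i(t+1)=f_i(\tau_i(t),y^i(t))$. It is \emph{anonymous} if it commutes with relabelings. That is, for every permutation $\pi$ of $N$, stations $i$ and $\pi(i)$ make the same choice whenever the history of the latter is that of the former, with the measured coordinates relabeled by $\pi$. GAS is anonymous.

The possible coalitions form a family $\F$ of subsets of $N$, known to the designer. It is closed under taking subsets, contains a nonempty set, and does not contain $N$. We call $\F$ \emph{covering} if $N$ is the union of two of its members. The family of all sets of at most $k$ stations, where $1\le k<n$, is covering exactly when $2k\ge n$.

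In an \emph{$(S,\epsilon)$-run}, the \emph{selfish} stations $S\in\F$ choose arbitrary probabilities at every stage. The \emph{honest} stations $H=N\setminus S$ follow the algorithm, with arbitrary measurements satisfying
\[
\|y^i(t)-r(\bt(t))\|\le\epsilon .
\]
Honest stations start at $\tau^*$ unless we say otherwise. A run with $S=\emptyset$ is called honest. With $\langle v\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}v(t)$, the \emph{gain} and the \emph{displacement} of an algorithm are
\begin{align*}
\mu(\epsilon)&=\sup_{S\in\F}\ \sup_{(S,\epsilon)\text{-runs}}\langle R_S-|S|r^*\rangle,\\
d(\epsilon)&=\sup_{(\emptyset,\epsilon)\text{-runs}}\big\langle\|\bt-\bt^*\|^2\big\rangle^{1/2}.
\end{align*}
Both are nonnegative. The algorithm \emph{deters} $\F$ if $\mu(0)=0$. In this language, \cite[Theorem 3]{gas} implies that GAS deters single stations. By (\ref{eq-D}), the average loss in an honest run is at most $C_0d(\epsilon)^2$.

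\subsection{Related work}

Repeated-game defenses for 802.11 go back to \cite{cagalj,konorski}. Closest to this paper are GAS \cite{gas} and the DOC algorithm for opportunistic scheduling \cite{doc}. DOC also treats coalitions, and its stability analysis is a linearized one. Neither paper bounds the effect of persistent errors. The review strategies of \cite{phan} do allow private signals, but these are random and are averaged over long tests, and in the private case the deviator is restricted to constant strategies. Averaging does not remove the errors that we consider.

Several of our tools come from the theory of repeated games. That identifying the deviator allows transfers to replace collective punishment is central to \cite{flm94}. Majorities of announcements are used in \cite{bpk}, and continuous punishments in \cite{fs}. Robustness to private errors in finite games is tied to bounded recall in \cite{mm,mo}. The idea of storing the state of the game in small perturbations of the actions is from \cite{bcs}, where actions are observed exactly. We need a version of it that survives errors, with a bound linear in their size.

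From distributed computing we borrow arguments based on indistinguishable runs \cite{flm86} and on symmetry \cite{angluin}, and the use of order statistics to discard faulty values \cite{dolev}. The covering condition is the one that governs passively secure multiparty computation \cite{hm}. Our stability estimate is an instance of input-to-state stability \cite{sontag}. To our knowledge, neither the gap between $\epsilon$ and $\sqrt\epsilon$ nor the threshold at which it occurs has been identified before.

\section{Limits of Deterrence}\label{sec-limits}

We first give lower bounds. They rest on one observation: if a group of stations overestimates how aggressively the others contend, it must act as it would against real selfish stations.

\begin{theorem}\label{th-lower}
There are $c,\epsilon_0>0$, depending only on $n$ and $\sigma$, such that the following holds for every algorithm and all $\epsilon\le\epsilon_0$.
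\begin{enumerate}
\item[(i)] $d(\epsilon)+\mu(0)\ge c\epsilon$ and $\mu(\epsilon)+d(0)\ge c\epsilon$.
\item[(ii)] If $\F$ is covering, then $d(\epsilon)^2+\mu(0)\ge c\epsilon$.
\item[(iii)] If the algorithm is anonymous, then $d(\epsilon)^2+\mu(0)\ge c\epsilon$. Moreover, some $(\emptyset,\epsilon)$-run has $\langle D\rangle+\mu(0)\ge c\epsilon$.
\end{enumerate}
\end{theorem}
\emph{Proof:} See Appendix.

In particular, GAS can be displaced by $\Omega(\sqrt\epsilon)$ and made to lose $\Omega(\epsilon)$ throughput, whatever its step size. A designer who knows $\epsilon$ might choose to ignore discrepancies of that size. The term $\mu(0)$ gives the price: in cases (ii) and (iii), a displacement $o(\sqrt\epsilon)$ requires conceding a gain of order $\epsilon$, even when the measurements happen to be exact.

A standard way to obtain a displacement $O(\epsilon)$ would be a smooth controller with a stable linearization. This fails as soon as two stations can collude.

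\begin{theorem}\label{th-smooth}
Let $n\ge3$ and let $\F$ contain all pairs. Suppose that a memoryless algorithm deters $\F$ and that each $f_i$ is continuously differentiable near $(\tau^*,r^*\one)$. Then $\bt^*$ is not a locally exponentially stable equilibrium of the honest, error-free dynamics.
\end{theorem}
\emph{Proof:} See Appendix.

\section{MEL Algorithm}\label{sec-algorithm}

In this section we assume that $\F$ is not covering and present the \emph{Median Ledger} (MEL) algorithm.

\subsection{Algorithm objectives and scope}

MEL has to keep an honest WLAN within $O(\epsilon)$ of the target and limit every coalition to a gain $O(\epsilon)$. Like GAS, it keeps one number per station and uses only overheard throughputs. It needs no stage counter and no control messages. In view of Section~\ref{sec-limits}, it uses an agreed numbering of the stations, for instance by MAC address, and it is not smooth.

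We describe the configuration of station $i$ by its \emph{offset} $\delta_i=\log(x_i/x^*)\in[-\infty,\infty]$. The stations maintain a \emph{ledger} $m=(a,b_1,\dots,b_n)$, with $0\le b_j\le a\le1$. Here $b_j$ is a fine on station $j$ and $a$ is a common alarm level. The ledger prescribes the offsets
\begin{equation}\label{eq-z}
z_j(m)=Ba-\beta b_j\in[a,Ba].
\end{equation}
Small deviations are repaid through fines, and large ones raise the alarm until the channel is nearly jammed.

The parameters are
\begin{gather*}
\beta=\frac1{2n^2},\qquad \nu=\frac{r^*}{4n^3},\qquad K=\frac{4n}{\nu},\\
Q=\Big\lceil\frac6{r^*}\Big\rceil,\qquad \alpha=\frac1{4Q},\qquad \eta=\frac{\alpha\nu}{40K}.
\end{gather*}
We fix $B\ge2$ with $x^*e^{B/2-2}\ge2/r^*$. We also fix $\rho\in(0,r^*/24]$ such that all throughputs are at least $3\rho$ whenever all offsets lie in $[0,B]$.

\subsection{Sharing the ledger}

No station stores the ledger. Each one writes it into the fine structure of its own offset, where the others can read it.

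\begin{lemma}\label{lem-code}
There is a Lipschitz map $\Dec:\mathbb R\to[0,1]^{n+1}$, with $\Dec(0)=0$, that has the following property. For every ledger $m=(a,b)$ and every $j$ there is an offset $\Enc_j(m)\in[0,Ba]$ with
\[
|\Enc_j(m)-z_j(m)|\le\eta a,\quad \|\Dec(\Enc_j(m))-m\|\le\eta a .
\]
\end{lemma}
\emph{Proof:} See Appendix.

The encoder may be discontinuous. What matters is that the decoder is Lipschitz and that the rounding error is proportional to $a$. We set $\Dec(\pm\infty)=0$.

The copies of the ledger are reconciled by
\[
\med(v)=\min_{S\in\F}\ \max_{j\notin S}v_j,\qquad v\in\mathbb R^n,
\]
which is applied coordinatewise when the $v_j$ are vectors. For coalitions of size at most $k$, this is the $(k+1)$-th largest entry. The map is $1$-Lipschitz. Since $\F$ is not covering, the complements of any two of its members intersect. Therefore
\begin{equation}\label{eq-med}
\min_{j\notin S}v_j\le\med(v)\le\max_{j\notin S}v_j\quad\text{for all }S\in\F .
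\end{equation}

\subsection{Algorithm description}

For a measurement $y$, let
\[
\chi(y)=\big[\min_j y_j/\rho-1\big]_0^1,\qquad \psi(y)=\big[3-\min_j y_j/\rho\big]_0^1 .
\]
When some throughput is too low for the offsets to be read reliably, $\chi$ discards the reading and $\psi$ raises the alarm. Given its offset $\delta_i$ and its measurement $y$, station $i$ proceeds as follows.
\begin{enumerate}
\item \emph{Read the ledger.} Estimate the offsets by
\[
\tilde\delta_j=\delta_i+\log\frac{\max(y_j,\rho)}{\max(y_i,\rho)},
\]
and set $(\hat a,\hat b)=\chi(y)\med\big(\Dec(\tilde\delta_1),\dots,\Dec(\tilde\delta_n)\big)$.
\item \emph{Set the fines.} Let $u_j=y_je^{\beta\hat b_j}$ and
\[
b'_j=\min\{1,\,K|u_j-\med(u)|\}.
\]
\item \emph{Set the alarm.} Let $a'=\max\{(1-\alpha)\hat a,\|b'\|,\psi(y)\}$.
\item \emph{Contend.} Use the offset $\Enc_i(a',b')$ in the next stage.
\end{enumerate}
Stations that comply with (\ref{eq-z}) have nearly equal values of $u_j$, so step~2 singles out those that do not.

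\section{Algorithm Analysis}\label{sec-analysis}

We first study MEL when all stations are honest, and then in the presence of a coalition. Finally we treat covering families. The constants below depend only on $n$, $\sigma$ and the fixed parameters of the algorithm concerned.

\subsection{Stability analysis}

\begin{theorem}[Global stability]\label{th-stable}
Let $\F$ be non-covering. There are $M,\epsilon_0>0$ and $\lambda\in(0,1)$ such that, for $\epsilon\le\epsilon_0$, every $(\emptyset,\epsilon)$-run of MEL from any $\bt(0)\in[0,1]^n$ satisfies
\[
\|\bt(t)-\bt^*\|\le M\big(\lambda^t\|\bt(0)-\bt^*\|+\epsilon\big)\quad\text{for all }t.
\]
\end{theorem}
\emph{Proof:} See Appendix.

Thus $d(\epsilon)\le M\epsilon$, and by (\ref{eq-D}) the throughput loss is $O(\epsilon^2)$.

\subsection{Game theoretic analysis}

The next theorem allows the coalition to choose the errors of the honest stations as well as its own actions.

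\begin{theorem}\label{th-game}
Let $\F$ be non-covering. There are $M,\epsilon_0>0$ such that, for $S\in\F$ and $\epsilon\le\epsilon_0$, every $(S,\epsilon)$-run of MEL from any initial configuration satisfies
\[
\sum_{t<T}\big(R_S(\bt(t))-|S|r^*\big)\le4+M\epsilon T\quad\text{for all }T.
\]
\end{theorem}
\emph{Proof:} See Appendix.

With exact measurements, a coalition can thus never accumulate more than four stages' worth of channel capacity above its target share. Since MEL is memoryless, any history amounts to an initial configuration. Theorems~\ref{th-stable} and~\ref{th-game} therefore show that, for $\epsilon=0$ and long-run average payoffs, no coalition in $\F$ can raise its total throughput in any subgame.

\subsection{Covering families}

To match parts (ii) and (iii) of Theorem~\ref{th-lower}, we use the following anonymous, memoryless variant of GAS:
\begin{equation}\label{eq-variant}
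\tau_i(t+1)=\big[\tau_i(t)+\gamma g_i(y^i(t))\big]_{\tau^*}^{1},
\end{equation}
where, with $\tilde D=nr^*-\sum_jy_j$,
\[
g_i(y)=\sum_j(y_j-y_i)-\min\{\tilde D/n,\,(n-1)\tilde D\}.
\]
The minimum, and the reason it protects against coalitions, are taken from \cite{doc}. What we add is global stability and the bounds under errors.

\begin{theorem}\label{th-variant}
For every sufficiently small $\gamma>0$ and every $\F$, algorithm (\ref{eq-variant}) has $\mu(\epsilon)=O(\epsilon)$ and $d(\epsilon)=O(\sqrt\epsilon)$, with $\mu(0)=d(0)=0$. For $\epsilon=0$, $\bt^*$ is a globally asymptotically stable equilibrium of its honest dynamics.
\end{theorem}
\emph{Proof:} See Appendix.

\begin{corollary}
Among the algorithms that deter $\F$, the best order of $d(\epsilon)$ as $\epsilon\to0$ is $\epsilon$ if $\F$ is not covering, and $\sqrt\epsilon$ if it is. Among the anonymous ones, it is $\sqrt\epsilon$ for every $\F$.
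\end{corollary}
\begin{proof}
The lower bounds are Theorem~\ref{th-lower} with $\mu(0)=0$. They are attained by Theorems~\ref{th-stable}, \ref{th-game} and~\ref{th-variant}.
\end{proof}

If one station, such as an access point, is known to be honest, then $\F$ is not covering and all the others may collude. If any $k$ stations may collude, the linear order requires an honest majority.

\section{Conclusions}\label{sec-conclusions}

We have determined, up to constants, how far worst-case measurement errors must displace a saturated WLAN that deters selfish stations with a deterministic algorithm. The displacement can be linear in the error exactly when no two possible coalitions contain all stations, and achieving this requires the use of identities. Otherwise the square root of the error is unavoidable, and a variant of GAS attains it.

MEL is an existence result, and we have not simulated or implemented it. It uses real-valued contention windows, and the Lipschitz constant of its decoder grows at least exponentially with $n$. We leave open the best dependence on $n$, the case of independent random errors, and the extension of our positive results to stations that also manipulate $AIFS$ or $TXOP$.

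\section*{Appendix}

\subsection{Proof of Theorem \ref{th-lower}}

Let $\Lambda\ge1$ be a Lipschitz constant of $r$, and let $h=\epsilon/\Lambda$. Denote by $\bt^S$ the vector obtained from $\bt$ by replacing $\tau_j$ with $\tau_j+h(1-\tau_j)$ for all $j\in S$. Then $\|r(\bt^S)-r(\bt)\|\le\epsilon$. We begin with a lemma. In this subsection, $C$ denotes constants that depend only on $n$ and $\sigma$.

\begin{lemma}\label{lem-inflate}
There are $\kappa,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every $\bt$ and every nonempty $S\ne N$,
\[
R_S(\bt^S)\ge R_S(\bt)+\kappa\epsilon-C\|\bt-\bt^*\|^2 .
\]
\end{lemma}
\begin{proof}
The function $\Phi(\bt,h)=R_S(\bt^S)-R_S(\bt)$ is smooth on $[0,1]^{n+1}$ and vanishes when $h=0$. So its value and its gradient in $\bt$ vanish at $(\bt^*,0)$. We have $R_S=R\cdot\sum_{j\in S}x_j/\sum_jx_j$. At $(\bt^*,0)$ the first factor is stationary, and the second has a positive derivative in $h$. Hence $\kappa_S=\partial_h\Phi(\bt^*,0)>0$. Taylor's theorem gives
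\[
\Phi\ge\kappa_Sh-C(h^2+\|\bt-\bt^*\|^2),
\]
and the term in $h^2$ is absorbed for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-lower}]
Fix $s$ with $\{s\}\in\F$.

(i) By Lemma~\ref{lem-inflate},
\begin{equation}\label{eq-one}
r_s(\bt^{\{s\}})-r^*\ge\kappa\epsilon-C\|\bt-\bt^*\|.
\end{equation}
Consider the $(\emptyset,\epsilon)$-run $\bt(t)$ in which all stations measure $r(\bt(t)^{\{s\}})$. The sequence $\bt(t)^{\{s\}}$ is then an $(\{s\},0)$-run. Averaging (\ref{eq-one}) and using the Cauchy--Schwarz inequality gives $\kappa\epsilon\le\mu(0)+Cd(\epsilon)$.

Next let $\bt(t)$ be the error-free honest run. The sequence $\bt(t)^{\{s\}}$, with measurements $r(\bt(t))$, is an $(\{s\},\epsilon)$-run. Now (\ref{eq-one}) gives $\kappa\epsilon\le\mu(\epsilon)+Cd(0)$.

(ii) Since $\F$ is closed under subsets and $N\notin\F$, we can partition $N$ into nonempty sets $S_1,S_2\in\F$. Consider the $(\emptyset,\epsilon)$-run in which the stations of $S_2$ measure $r(\bt(t)^{S_1})$ and those of $S_1$ measure $r(\bt(t)^{S_2})$. For $j=1,2$, the sequence $\bt(t)^{S_j}$ is an $(S_j,0)$-run. Lemma~\ref{lem-inflate} and (\ref{eq-D}) give
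\[
\sum_{j=1,2}\big(R_{S_j}(\bt^{S_j})-|S_j|r^*\big)\ge2\kappa\epsilon-C\|\bt-\bt^*\|^2 .
\]
Averaging yields $2\kappa\epsilon\le2\mu(0)+Cd(\epsilon)^2$.

(iii) Consider the $(\emptyset,\epsilon)$-run in which station $i$ measures $r(\bt(t)^{\{i+1\}})$, with indices modulo $n$. By induction and invariance under cyclic shifts, $\bt(t)=p(t)\one$ for a scalar sequence $p(t)$.

For $i\ne s$, some permutation fixes $i$ and sends $i+1$ to $s$. So station $i$ would also play the sequence $p(t)$ if its measurements were $r((p(t)\one)^{\{s\}})$. Hence $(p(t)\one)^{\{s\}}$ is an $(\{s\},0)$-run. Since $r_s(p\one)=r^*-D(p\one)/n$, Lemma~\ref{lem-inflate} and (\ref{eq-D}) give
\[
\kappa\epsilon\le\mu(0)+C\langle(p-\tau^*)^2\rangle .
\]
The last average is at most $d(\epsilon)^2$. By (\ref{eq-D}), it is also at most $\langle D\rangle/(nc_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{th-smooth}}

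\begin{proof}
Suppose that $\bt^*$ is locally exponentially stable, and let $\mathbf e_1$ be the first unit vector. For small constants $h\in\mathbb R$ and $w=(w^1,\dots,w^n)$, where $w^i\in\mathbb R^n$, consider the iteration
\[
\tau_i(t+1)=f_i\big(\tau_i(t),\,r(\bt(t)+h\mathbf e_1)+w^i\big),\quad\bt(0)=\bt^*.
\]
For $(h,w)=0$, its Jacobian at $\bt^*$ has spectral radius less than one. The map is therefore a contraction near $\bt^*$ in a suitable norm, uniformly for small $(h,w)$. The iteration converges to a fixed point $\bar\bt(h,w)$, which is continuously differentiable by the implicit function theorem. Let $P(h,w)=r(\bar\bt(h,w)+h\mathbf e_1)$.

Assign the variables $(h,w^1)$ to station $1$, and $w^i$ to station $i\ge2$. If only the variables of station $i$ are nonzero, then $\bt(t)+h\mathbf e_1$ is an $(S,0)$-run for every $S\in\F$ that contains $i$. As a function of these variables, $\sum_{j\in S}P_j$ thus has a local maximum at the origin. Taking $S=\{i\}$ and $S=\{i,j\}$ shows that the partial derivatives of every $P_j$ in these variables vanish. Since $i$ is arbitrary, the derivative of $P$ at the origin is zero.

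Now take $w^i=r^*\one-r(\bt^*+h\mathbf e_1)$ for all $i$. Along this curve $\bar\bt=\bt^*$, so $P_1=r_1(\bt^*+h\mathbf e_1)$. This has a positive derivative at $h=0$, which is a contradiction.
\end{proof}

\subsection{Proofs of Lemma \ref{lem-code} and Theorem \ref{th-stable}}

\begin{proof}[Proof of Lemma \ref{lem-code}]
Let $\theta=\eta/(2B)$. Take a Lipschitz curve $\Gamma:\mathbb R\to[0,1]^{n+1}$ of period $\theta$ that passes within $\theta$ of every point of the cube. A closed polygon through a fine grid will do. Set $\Dec(\delta)=0$ for $\delta\le0$, and
\[
\Dec(\delta)=\min\{1,\delta\,\Gamma(\log\delta)\}\quad\text{for }\delta>0,
\]
coordinatewise. The derivative of $\delta\,\Gamma(\log\delta)$ is $\Gamma+\Gamma'$ almost everywhere, which is bounded. So $\Dec$ is Lipschitz.

If $a=0$, set $\Enc_j(m)=0$. Otherwise let $z=z_j(m)\ge a$, so that $m/z\in[0,1]^{n+1}$. By periodicity, there is $\delta\in[e^{-\theta}z,z]$ with $\|\Gamma(\log\delta)-m/z\|\le\theta$. Then $z-\delta\le\theta z$, and
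\[
\|\delta\,\Gamma(\log\delta)-m\|\le2\theta z\le\eta a .
\]
Truncation at $1$ does not increase this error. Set $\Enc_j(m)=\delta$.
\end{proof}

Consider an $(S,\epsilon)$-run of MEL from any initial configuration. Suppose that steps 1--3 are applied to the \emph{exact} throughputs of stage $t$. The result does not depend on which station applies them. Indeed, either $\min_jr_j\le\rho$ and $\chi=0$, or all offsets are finite and $\tilde\delta_j=\delta_j$ by (\ref{eq-r}).

Call this result $m(t+1)=(a(t+1),b(t+1))$. From now on, $\hat a$, $\hat b$, $u$ and $\psi(t)$ refer to this exact computation at stage $t$.

Steps 1--3 are Lipschitz in $y$, uniformly in $\delta_i$, with some constant $L_0$. Put
\[
L=(B+2)L_0,\quad\epsilon_0=\frac{\alpha}{2L},\quad\xi(t)=\eta a(t)+L\epsilon .
\]
For $\epsilon\le\epsilon_0$ we have $\xi(t)\le\alpha$. Let $b_H$ denote the restriction of $b$ to the honest stations.

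\begin{lemma}\label{lem-track}
Let $t\ge1$. Every honest station $i$ has $\delta_i(t)\in[0,B]$ and $|\delta_i(t)-z_i(m(t))|\le\xi(t)$. If $\min_jr_j(\bt(t))\ge2\rho$, then also
\begin{gather}
\|(\hat a,\hat b)-m(t)\|\le\xi(t),\label{eq-read}\\
\|b_H(t+1)\|\le8K\xi(t).\label{eq-innocent}
\end{gather}
\end{lemma}
\begin{proof}
The ledger that station $i$ actually encodes is within $L_0\epsilon$ of $m(t)$. By Lemma~\ref{lem-code} and (\ref{eq-z}), the first claim follows, and so does $\|\Dec(\delta_i(t))-m(t)\|\le\xi(t)$. If $\min_jr_j\ge2\rho$, then $\chi=1$, and (\ref{eq-med}) gives (\ref{eq-read}).

By (\ref{eq-r}), $u_j$ is proportional to $\exp(\delta_j+\beta\hat b_j)$, with a factor independent of $j$. For honest $j$, this exponent is within $2\xi(t)$ of $Ba(t)$. Since $u_j\le e^\beta\le2$, the honest values of $u_j$ differ from each other by at most $8\xi(t)$. By (\ref{eq-med}), $\med(u)$ lies in their range. This proves (\ref{eq-innocent}).
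\end{proof}

\begin{proof}[Proof of Theorem \ref{th-stable}]
For $t\ge1$ all offsets lie in $[0,B]$. Hence $\min_jr_j\ge3\rho$ and $\psi(t)=0$. By Lemma~\ref{lem-track} with $H=N$,
\begin{align*}
a(t+1)&\le\max\{(1-\alpha)a(t)+\xi(t),\,8K\xi(t)\}\\
&\le(1-\alpha/2)a(t)+8KL\epsilon,
\end{align*}
where we used $\eta\le\alpha/2$ and $8K\eta\le1/2$. With $\lambda=1-\alpha/2$, this gives
\[
a(t)\le\lambda^{t-1}a(1)+16KL\epsilon/\alpha .
\]
As a function of $\bt(0)$, the value $a(1)$ is bounded, is Lipschitz near $\bt^*$, and vanishes at $\bt^*$. It is therefore at most a constant times $\|\bt(0)-\bt^*\|$. Finally, for $t\ge1$,
\[
0\le\tau_i(t)-\tau^*\le\delta_i(t)\le Ba(t)+\xi(t),
\]
and the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{th-game}}

We keep the notation above and assume $S\ne\emptyset$. Let $G(t)=R_S(\bt(t))-|S|r^*\le1$. Call a stage $t\ge1$ \emph{calm} if $a(t+1)<1$. We bound the gain first under a high alarm, then in one calm stage, and then over a sequence of calm stages.

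\begin{lemma}\label{lem-hot}
Let $t\ge1$. Then $a(t+1)\ge a(t)-2\alpha$. If $a(t)\ge1/2$, then $G(t)\le-r^*/2$.
\end{lemma}
\begin{proof}
If $\min_jr_j\le2\rho$, then $a(t+1)=1$. Otherwise (\ref{eq-read}) gives $a(t+1)\ge\hat a-\alpha\ge a(t)-2\alpha$.

For the second claim, take an honest station $i$. The last denominator in (\ref{eq-r}) is at least $(1+x_i)\sum_{j\in S}x_j$. So $R_S\le1/(1+x_i)$, and this extends by continuity to probabilities equal to one. By Lemma~\ref{lem-track}, $\delta_i(t)\ge B/2-2$. The choice of $B$ now gives $R_S\le r^*/2$.
\end{proof}

\begin{lemma}\label{lem-calm}
In a calm stage $t$ we have $\min_jr_j>2\rho$ and
\begin{align*}
G(t)\le{}&-\nu\big(\|b(t)\|+\psi(t)\big)+\tfrac\nu2\|b(t+1)\|\\
&+\|b_H(t)\|+2\xi(t).
\end{align*}
\end{lemma}
\begin{proof}
Since $a(t+1)<1$, we have $\psi(t)<1$, which is the first claim. We also have $\|b(t+1)\|<1$, so the fines are not truncated. Thus
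\[
q:=\max_j|u_j-\med(u)|=\|b(t+1)\|/K<1/K,
\]
and every $u_j$ is at most $\min u+2q$.

\textbf{Case 1}: $\psi(t)>0$. Some throughput is below $3\rho$, so $\min u\le6\rho\le r^*/4$. Then $r_j\le u_j\le r^*/4+2/K\le r^*/2$ for all $j$. Hence $G(t)\le-r^*/2\le-2\nu$, which implies the claim.

\textbf{Case 2}: $\psi(t)=0$. Let $\bar x$ be the geometric mean of the $x_j$. Convexity of $\log(1+e^v)$ gives $\prod_j(1+x_j)\ge(1+\bar x)^n$. By (\ref{eq-r}), the geometric mean of the $r_j$ is therefore at most $r^*$.

Let $\bar b$ be the arithmetic mean of the $\hat b_j$. It follows that $\min u\le r^*e^{\beta\bar b}$, and hence
\[
r_j=e^{-\beta\hat b_j}u_j\le r^*e^{\beta(\bar b-\hat b_j)}+2q .
\]
We have $|\bar b-\hat b_j|\le\|\hat b\|\le1$ and
\[
\sum_{j\in S}(\bar b-\hat b_j)=\sum_{j\in H}\hat b_j-|H|\bar b\le n\|\hat b_H\|-\frac{\|\hat b\|}n .
\]
Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain
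\begin{align*}
G(t)&\le r^*\beta\Big(n\|\hat b_H\|-\frac{\|\hat b\|}n+n\beta\|\hat b\|\Big)+2nq\\
&\le\|\hat b_H\|-\nu\|\hat b\|+\tfrac\nu2\|b(t+1)\|,
\end{align*}
because $n\beta=1/(2n)$, $\nu=r^*\beta/(2n)$ and $2n/K=\nu/2$. By (\ref{eq-read}), replacing $\hat b$ with $b(t)$ costs at most $2\xi(t)$.
\end{proof}

\begin{lemma}\label{lem-sum}
If $I$ consists of $\ell$ consecutive calm stages, then $\sum_{t\in I}G(t)\le2+20KL\epsilon\ell$.
\end{lemma}
\begin{proof}
All sums below are over $t\in I$. Put
\[
\Sigma=\sum\big(\|b(t+1)\|+\psi(t)\big),\qquad\Xi=\sum\xi(t).
\]
We have $\sum\|b(t)\|\ge\sum\|b(t+1)\|-1$. By (\ref{eq-innocent}), we also have $\sum\|b_H(t)\|\le1+8K\Xi$. Lemma~\ref{lem-calm} then gives
\begin{equation}\label{eq-sum}
\sum G(t)\le1+\nu-\tfrac\nu2\Sigma+10K\Xi .
\end{equation}
By step 3 and (\ref{eq-read}),
\[
a(t+1)\le(1-\alpha)a(t)+\xi(t)+\|b(t+1)\|+\psi(t).
\]
Summing yields $\alpha\sum a(t)\le1+\Xi+\Sigma$. Since $\Xi=\eta\sum a(t)+L\epsilon\ell$ and $\eta\le\alpha/2$, we get
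\[
\Xi\le\frac{2\eta}\alpha(1+\Sigma)+2L\epsilon\ell .
\]
By the choice of $\eta$, this means $10K\Xi\le\frac\nu2(1+\Sigma)+20KL\epsilon\ell$. On substitution into (\ref{eq-sum}), the terms in $\Sigma$ cancel, and $1+3\nu/2\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-game}]
Call a stage $t\ge1$ \emph{hot} if $a(t')=1$ for some $t'\ge1$ with $t-Q<t'\le t$. By Lemma~\ref{lem-hot}, a hot stage has $a(t)\ge1-2\alpha Q=1/2$, and so $G(t)\le-r^*/2$.

Split the stages in $\{1,\dots,T-1\}$ that are not hot into maximal intervals. In such an interval, every stage except possibly the last is calm. By Lemma~\ref{lem-sum}, an interval of length $\ell$ contributes at most $3+20KL\epsilon\ell$.

Any two consecutive intervals are separated by at least $Q$ hot stages. These contribute at most $-Qr^*/2\le-3$, which cancels the constant $3$ for all intervals but one. The other hot stages contribute negatively, and stage $0$ contributes at most $1$. The total is at most $4+20KL\epsilon T$.
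\end{proof}

\subsection{Proof of Theorem \ref{th-variant}}

Let $F=\min\{D/n,(n-1)D\}$ and
\[
\bar g_i(\bt)=g_i(r(\bt))=-(nr_i-R)-F .
\]
We first show that the most aggressive station always backs off, even at the asymmetric configurations whose total throughput exceeds $nr^*$.

\begin{lemma}\label{lem-rest}
If $\tau_i=\max_j\tau_j$ and the $\tau_j$ are not all equal, then $\sum_{j\ne i}r_j<(n-1)r^*$.
\end{lemma}
\begin{proof}
The sum is zero if $\tau_i=1$ or if all the other stations are silent. Otherwise let $v=\sum_{j\ne i}x_j$ and $w=v/x_i\in(0,n-1)$. Bernoulli's inequality gives $1+x_j\ge(1+x_i)^{x_j/x_i}$. Therefore
\[
\sum_{j\ne i}r_j\le\phi_w(v):=\frac{v}{(1+v/w)^{w+1}-1+\sigma}.
\]
The derivative of $\phi_w$ has the sign of $(1+v/w)^w(1-v)-(1-\sigma)$, which is negative for $v>1$. So $\phi_w(v)\le\phi_w(\bar v)$, where $\bar v=\min(v,1)$. With $q=\bar v/w\le1/w$, we have
\begin{align*}
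\frac{\partial}{\partial w}\Big[(w+1)\log\Big(1+\frac{\bar v}w\Big)\Big]
&=\log(1+q)-\frac{(1+1/w)q}{1+q}\\
&\le\log(1+q)-q<0 .
\end{align*}
Hence $\phi_w(\bar v)<\phi_{n-1}(\bar v)$. The latter is the throughput of $n-1$ stations when all $n$ have odds $\bar v/(n-1)$, so it is at most $(n-1)r^*$.
\end{proof}

\begin{lemma}\label{lem-drift}
There is $c_1>0$ such that $\bar g_i(\bt)\le-c_1(\tau_i-\tau^*)^2$ whenever $\tau_i=\max_j\tau_j$.
\end{lemma}
\begin{proof}
We first check that $\bar g_i<0$ if $\bt\ne\bt^*$. If $D\ge0$, then $nr_i-R$ and $F$ are nonnegative. They vanish together only when all throughputs equal $r^*$, that is, at $\bt^*$. If $D<0$, then the $\tau_j$ are not all equal, and Lemma~\ref{lem-rest} gives
\[
\bar g_i=n\Big(\sum_{j\ne i}r_j-(n-1)r^*\Big)<0 .
\]

By compactness, it remains to prove the bound near $\bt^*$. Let $v=\tau_i-\min_j\tau_j$. Near $\bt^*$, (\ref{eq-r}) gives $nr_i-R\ge r_i-\min_jr_j\ge c_2v$ for some $c_2>0$. Compare $\bt$ with $\tau_i\one$. By (\ref{eq-D}) and $\nabla D(\bt^*)=0$, in a small enough neighborhood we have
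\[
D(\bt)\ge nc_0(\tau_i-\tau^*)^2-c_2v/n .
\]
Thus $F\ge c_0(\tau_i-\tau^*)^2-c_2v$, and $\bar g_i\le-c_0(\tau_i-\tau^*)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-variant}]
Let $C$ be a common Lipschitz constant of the functions $g_i$ and $\bar g_i$, and take $\gamma\le1/C$. Then $\tau_i+\gamma\bar g_i(\bt)$ is nondecreasing in $\tau_i$. Raising $\tau_i$ to $p=\max_j\tau_j$ and applying Lemma~\ref{lem-drift}, we get
\begin{equation}\label{eq-top}
\tau_i+\gamma\bar g_i(\bt)\le p-\gamma c_1(p-\tau^*)^2\le1 .
\end{equation}

Consider an honest run, and let $V(t)=\|\bt(t)-\bt^*\|$. Once all probabilities are at least $\tau^*$, which holds from stage $1$ on, (\ref{eq-top}) gives
\[
V(t+1)\le\max\{0,\;V(t)-\gamma c_1V(t)^2+\gamma C\epsilon\}.
\]
For $\epsilon=0$, (\ref{eq-top}) also gives $V(1)\le V(0)$, and global asymptotic stability follows. For a run that starts at $\bt^*$, induction gives $V(t)\le\sqrt{C\epsilon/c_1}+\gamma C\epsilon$. Hence $d(\epsilon)=O(\sqrt\epsilon)$ and $d(0)=0$.

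Now let $S$ have size $s$, with $1\le s\le n-1$. For either sign of $D$ we have $(n-s)F\le sD$. Therefore
\[
\sum_{i\in H}\bar g_i=n(R_S-sr^*)+sD-(n-s)F\ge n(R_S-sr^*).
\]
By (\ref{eq-top}), clipping at $1$ does not affect the lower bound
\[
\tau_i(t+1)\ge\tau_i(t)+\gamma\bar g_i(\bt(t))-\gamma C\epsilon,\qquad i\in H .
\]
Summing over $i\in H$ and $t<T$ gives
\[
\sum_{t<T}\big(R_S(\bt(t))-sr^*\big)\le\frac1\gamma+C\epsilon T .
\]
Hence $\mu(\epsilon)\le C\epsilon$.
\end{proof}

\end{document}
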